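\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{definitn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Noisy Group Testing: Belief Propagation Attains\\ the Optimal Number of Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sejdinovic and Johnson gave conditional bounds on the number of tests for group testing with both false positives and dilution. Their bounds concern an infeasible decoder, so they proposed belief propagation as a substitute and assessed it by simulation. We prove that, on a suitable design, this substitute loses nothing. For $K=N^{\theta}$ defectives among $N$ items, any $\theta\in(0,1)$ and any fixed noise levels, belief propagation recovers the defective set from $(c^{*}+o(1))K\log N$ tests, and no nonadaptive design with any decoder achieves a smaller constant. The update rules are the standard parallel ones, started from the prior, without damping or decimation. When the tests have no false positives, the decoder first adds a few. For the original Bernoulli design with false positives, we find the exact threshold of belief propagation run for any fixed number $l\geq2$ of iterations.
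\end{abstract}

\section{Introduction and Problem Outline}

Group testing goes back to Dorfman's scheme for screening blood samples in pools \cite{Dorfman}; see \cite{AJS} for a survey. The task is to find $K$ defective items among $N$ by testing $T$ pools, which in this paper are all chosen in advance. An ideal test is positive exactly when its pool contains a defective. As in \cite{SJ}, we let the two error mechanisms of \cite{AS} act together.
\begin{enumerate}
\item \textbf{False positives.} With probability $q$, a test is positive whatever it contains.
\item \textbf{Dilution.} Each defective in a pool independently goes unnoticed with probability $u$.
\end{enumerate}

\begin{definitn}\label{def:model}
Fix $\theta\in(0,1)$ and $u,q\in[0,1)$, and let $K=\lceil N^{\theta}\rceil$. The indicator vector $\beta\in\{0,1\}^{N}$ of the defectives is uniform among vectors of weight $K$. The design $\mathbf{X}=(x_{ti})\in\{0,1\}^{T\times N}$ is independent of $\beta$, and we write $i\in t$ when $x_{ti}=1$. The outcomes are
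\[
y_{t}=\ind\{\xi_{t}>(1-q)u^{J_{t}}\},\qquad J_{t}=\sum_{i\in t}\beta_{i},
\]
where the $\xi_{t}$ are independent uniform variables on $[0,1]$ and $0^{0}=1$. A decoder knows $\mathbf{X},y,K,u,q$, and succeeds if it returns $\beta$.
\end{definitn}

For designs with i.i.d. Bern($\alpha/K$) entries, Sejdinovic and Johnson state the following, along with estimates of the implied constants.

\begin{thm}\label{thm:sj}
(\cite{SJ}, Theorem 2) Suppose that the formula of Atia and Saligrama for the number $T_{typ}$ of tests sufficient for joint typicality decoding extends to this model. Then $T_{typ}=\OO(K\log(K(N-K)))$ if $q>0$, and $T_{typ}=\OO(K(1+\log(N-K)/\log K))$ if $q=0$.
\end{thm}

We will not use this result. Its estimates treat only a bounded number of misidentified items, and the second assertion cannot hold for $K=\lceil N^\theta\rceil$, where it falls below the counting bound $\log_{2}\binom{N}{K}$. Its decoder requires exhaustive search. For that reason \cite{SJ} also proposed a belief propagation (BP) decoder, without a performance guarantee.

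Much more is now known about other decoders. In the noiseless case, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL} proved that the least number of tests for which the error probability can vanish is
\begin{equation}\label{eq:noiseless}
(1+o(1))\max\left\{\frac{1-\theta}{\log2},\frac{\theta}{\log^{2}2}\right\}K\log N.
\end{equation}
For symmetric noise on the outcomes, Chen and Scarlett \cite{CS} found the thresholds of two random designs. The closest work to ours is \cite{SPEX}. It allows any binary channel on the outcomes, which covers $u=0$ but not dilution, and it reaches the threshold of the constant column design in polynomial time. Its algorithm consists of a simplified rule derived from BP and a separate clean-up stage, a choice its authors explain by the difficulty of analysing BP itself. For dilution, the bounds in \cite{AGB,CJZ} do not identify the leading constant.

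There are two obstacles to an analysis of BP. First, pools have size of order $N/K$, so the factor graph is far from a tree. Second, the parallel iteration can amplify small perturbations, and it is seen to oscillate in experiments \cite{CHLP}. To our knowledge, no threshold for BP in this regime has been proved before.

The paper is organised as follows. In Section \ref{sec:asymp} we define a constant $c^{*}=c^{*}(\theta,u,q)$ and show that every design and decoder needs $(c^{*}-o(1))K\log N$ tests (Theorem \ref{thm:converse}). This is the benchmark for our main result, Theorem \ref{thm:main} in Section \ref{sec:bp}: \emph{the BP decoder of \cite{SJ} succeeds with $(c^{*}+o(1))K\log N$ tests}, in $\log N/\log\log N$ iterations, on a spatially coupled design. Thus the conditional bound of Theorem \ref{thm:sj} is replaced by an unconditional and optimal one, attained in time nearly linear in $N$. Theorem \ref{thm:bern} gives the threshold of BP on the Bernoulli design.

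Logarithms are natural, $L=\log N$ and $\lambda=K/N$. An event holds w.h.p. if its probability tends to one. The letter $C$ denotes constants independent of $N$, which may change between occurrences. The inequalities of Harris, Efron--Stein, Hoeffding and McDiarmid can be found in \cite{BLM}.

\section{Asymptotic Bounds for Arbitrary Designs}\label{sec:asymp}

We call $\nu_{t}=\lambda|t|$ the \emph{load} of test $t$. Consider a test holding a Poisson($\nu$) number of defectives, of which a Poisson($a$) part is hidden and the rest are known. Its conditional probability of being negative is
\[
Z_{a,\nu}=(1-q)e^{-(1-u)a}u^{J},\qquad J\sim\mathrm{Poisson}(\nu-a).
\]
Adding a defective to a test changes the probability of a negative outcome from $z$ to $uz$. The likelihood ratio, and its $s$-th moment under the first law, are
\[
\rho(0,z)=u,\qquad\rho(1,z)=\frac{1-uz}{1-z},\qquad f_{s}(z)=zu^{s}+(1-z)^{1-s}(1-uz)^{s}.
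\]
For $0<s<1$, the function $f_{s}$ is concave, $f_{s}(0)=1$, and $1-(1-u)z\leq f_{s}(z)<1$ for $z>0$. In particular it is strictly decreasing. Writing $h$ and $d(\cdot\|\cdot)$ for binary entropy and divergence, put
\begin{align*}
I(a;\nu)&=\E h(Z_{a,\nu})-\E h(Z_{0,\nu}), & D(a;\nu)&=\E\, d(uZ_{a,\nu}\|Z_{a,\nu}),\\
M_{s}(a;\nu)&=\E f_{s}(Z_{a,\nu}), & g_{s}(\nu)&=-\log M_{s}(0;\nu).
\end{align*}

\begin{lemma}\label{lem:identity}
Let $q>0$. Then $D(a;\nu)$ is finite, positive and nonincreasing in $a$, and
\[
\partial_{a}I(a;\nu)=D(a;\nu),\qquad M_{1}(a;\nu)=1,\qquad\partial_{s}M_{s}(a;\nu)\big|_{s=1}=D(a;\nu).
\]
\end{lemma}
\begin{IEEEproof}
The function $z\mapsto d(uz\|z)$ is bounded and strictly convex on $[0,1-q]$, and positive for $z>0$. For $a'>a$, the variable $Z_{a',\nu}$ is a conditional expectation of $Z_{a,\nu}$, so monotonicity follows from Jensen's inequality. Differentiating the Poisson weights and the exponential factor gives
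\[
\partial_{a}\E h(Z)=\E[h(Z)-h(uZ)-(1-u)Zh'(Z)]=\E\, d(uZ\|Z).
\]
Finally, $f_{1}=1$ and $\partial_{s}f_{s}(z)|_{s=1}=d(uz\|z)$.
\end{IEEEproof}

\begin{definitn}\label{def:profile}
A \emph{profile} consists of finitely many item classes $k$ with weights $\pi_{k}>0$ summing to one, finitely many test types $\tau$ with weights $n_{\tau}>0$, and loads $\nu_{\tau k}\geq0$ with $\nu_{\tau}=\sum_{k}\nu_{\tau k}>0$. Its \emph{cost} is $\sum_{\tau}n_{\tau}$. For a set $A$ of classes, let $\pi(A)=\sum_{k\in A}\pi_{k}$ and $\nu_{\tau}(A)=\sum_{k\in A}\nu_{\tau k}$. The profile is \emph{feasible} if
\begin{equation}\label{eq:global}
\sum_{\tau}n_{\tau}I(\nu_{\tau}(A);\nu_{\tau})\geq(1-\theta)\pi(A)\qquad\text{for every nonempty }A,
\end{equation}
and if every class $k$ has an $s\in(0,1)$ such that
\begin{equation}\label{eq:local}
\sum_{\tau}n_{\tau}\nu_{\tau k}\,g_{s}(\nu_{\tau})\geq(1-s+s\theta)\pi_{k}.
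\end{equation}
The constant $c^{*}=c^{*}(\theta,u,q)$ is the infimum of the costs of feasible profiles.
\end{definitn}

A profile describes $\pi_{k}N$ items of class $k$ and $n_{\tau}KL$ tests of type $\tau$. Condition \eqref{eq:global} asks for enough information about each union of classes. Condition \eqref{eq:local} asks that each item be identifiable once all the others are known.

Let $I_{*}=\max_{\nu}I(\nu;\nu)$ and $R_{*}=\sup_{\nu,s}\nu g_{s}(\nu)/(1-s+s\theta)$. Then
\begin{equation}\label{eq:sandwich}
\max\left\{\frac{1-\theta}{I_{*}},\frac{1}{R_{*}}\right\}\leq c^{*}\leq\inf_{\nu>0,\ 0<s<1}\max\left\{\frac{1-\theta}{I(\nu;\nu)},\frac{1-s+s\theta}{\nu g_{s}(\nu)}\right\}.
\end{equation}
For the lower bound, take all classes in \eqref{eq:global}, and note that \eqref{eq:local} gives $\pi_k\le R_*\sum_\tau n_\tau\nu_{\tau k}/\nu_\tau$. For the upper bound, use one class and one type.

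The two bounds agree at both ends of the range of $\theta$. For small $\theta$ we have $c^{*}=(1-\theta)/I_{*}$, because $\nu g_{s}(\nu)/(1-s)\to\nu D(0;\nu)>I(\nu;\nu)$ as $s\uparrow1$ (the limit is infinite if $q=0$). For $\theta$ near one we have $c^{*}=1/R_{*}$, because $\nu\sup_{s}g_{s}(\nu)$ vanishes at $0$ and $\infty$, which confines the relevant $\nu$ to a fixed compact subset of $(0,\infty)$.

We now prove that $c^{*}$ cannot be beaten. The next three lemmas use only $\log K/\log N\to\theta$, and in them we assume $(u,q)\neq(0,0)$. Then, for $z$ of the form $(1-q)u^{j}$, the finite values of $\log\rho(y,z)$ are bounded, and $f_{s}(z)\geq1-(1-u)(1-q)>0$. Consequently $g_{s}(\nu)$ is Lipschitz in $s\in(0,1)$, uniformly in $\nu$. We begin with a standard tilting estimate.

\begin{lemma}\label{lem:tilt}
Let $S$ be a random variable whose values are bounded or equal to $-\infty$, with $\PP(S>-\infty)>0$. Suppose that for every $s\in[0,1]$ its variance under the law tilted by $e^{sS}\ind\{S>-\infty\}$ is at most $\sigma^{2}$. Then
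\[
\E\min\{1,e^{S}\}\geq e^{-\sigma}\inf_{0<s<1}\E e^{sS}.
\]
\end{lemma}
\begin{IEEEproof}
Let $s$ minimise $\psi(s)=\log\E[e^{sS};S>-\infty]$ on $[0,1]$, and let $\E_{s}$ denote the tilted expectation. The left side equals $e^{\psi(s)}\E_{s}\exp(-sS_{+}-(1-s)S_{-})$. If $s>0$, then $\E_{s}S=\psi'(s)\leq0$, so $\E_{s}S_{+}\leq\sigma$. Likewise $\E_{s}S_{-}\leq\sigma$ if $s<1$. Now apply Jensen's inequality.
\end{IEEEproof}

Fix a design and an item $i$. Given the numbers $J=(J_{t})_{t\ni i}$ of \emph{other} defectives in its tests, put $z_{t}=(1-q)u^{J_{t}}$, and let $P_{0},P_{1}$ be the laws of their outcomes when $\beta_{i}=0,1$. Define
\[
\Phi(J)=\sum_{y}\min\{P_{0}(y),\lambda P_{1}(y)\}=\E_{P_{0}}\min\Bigl\{1,\lambda\prod_{t\ni i}\rho(y_{t},z_{t})\Bigr\}.
\]
Let $e_{i}=\E\Phi(J)$, where the items are defective independently with probability $\lambda_{0}=(K-K^{2/3})/N$. Call a design \emph{tame} if all loads are at most $2L^{2}$ and every item lies in at most $L^{4}$ tests.

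\begin{lemma}\label{lem:count}
If a sequence of tame designs admits decoders which succeed w.h.p., then $\sum_{i}e_{i}\leq N^{o(1)}$.
\end{lemma}
\begin{IEEEproof}
Write $\beta^{-i}$ for $\beta$ with coordinate $i$ set to zero, and put
\[
F=\sum_{i}F_{i},\qquad F_{i}=\beta_{i}\min\left\{1,\frac{\PP(y|\beta^{-i})}{\lambda\PP(y|\beta)}\right\}.
\]
We may take the decoder $\hat\beta$ to be deterministic, with output of weight $K$. For each $y$, the vectors $\hat\beta(y)^{-i}$ with $\hat\beta_i(y)=1$ are distinct and have weight $K-1$. Hence, for any design whatsoever,
\begin{equation}\label{eq:count}
\E[F;\hat\beta=\beta]\leq\frac{1}{\lambda\binom{N}{K}}\sum_{y}\sum_{i:\hat\beta_{i}(y)=1}\PP(y|\hat\beta(y)^{-i})\leq\frac{\binom{N}{K-1}}{\lambda\binom{N}{K}}\leq2
\end{equation}
for large $N$. So every decoder fails w.h.p. if $F\to\infty$ in probability. We show that this happens when $\sum_{i}e_{i}\geq N^{\varepsilon}$ for a fixed $\varepsilon>0$.

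First use the independent prior, under which $\E F=(\lambda_{0}/\lambda)\sum_{i}e_{i}$. The Efron--Stein inequality gives $\mathrm{Var}\,F\leq\sum\E(F-F')_{+}^{2}$, where each $F'$ results from resampling one $\beta_{j}$ or one $\xi_{t}$. Outside an event of probability $N^{-\omega(1)}$, every test has at most $L^{3}$ defectives. One resampling then affects $\OO(L^{7})$ of the nonzero terms $F_{i}\le1$, so $(F-F')_+^2$ is at most $\OO(L^7)$ times the sum of the affected terms. Conversely, the expected number of resamplings which affect a given term is at most $1+L^{4}(1+L^{3}+2L^{2})$. Therefore $\mathrm{Var}\,F\leq\OO(L^{14})\E F+o(1)$, and $F\geq\E F/2$ w.h.p.

W.h.p. the weight of $\beta$ lies in $[K-2K^{2/3},K]$. Raise it to $K$ by adding uniformly random items, keeping the $\xi_{t}$ fixed. This couples the independent model to Definition \ref{def:model}. A nonzero $F_{i}$ changes only if an added item shares a test with $i$, which has conditional probability $\OO(L^{6}K^{-1/3})$. By Markov's inequality, $F$ keeps at least half of its value w.h.p.
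\end{IEEEproof}

The counts $J_{t}$ may be strongly dependent. The next lemma shows that this dependence cannot help. Harris's inequality was used for a similar purpose in the noiseless case \cite{Ald,CGHL}. Here we first approximate $\Phi$ by a supermodular function, and then compare with independent variables as in \cite{CV}.

\begin{lemma}\label{lem:indep}
Fix $\varepsilon\in(0,1/4)$ and $\bar\nu,B\geq1$. Call a test light if its load is at most $\bar\nu$, and heavy otherwise. For large $N$, every item in at most $BL$ light tests satisfies
\[
e_{i}\geq\Bigl(N^{-2\varepsilon}\inf_{0<s<1}\lambda^{s}\prod_{\text{light }t\ni i}M_{s}(0;\nu_{t})\Bigr)^{\frac{1}{1-2\varepsilon}}\exp\Bigl(-C\sum_{\text{heavy }t\ni i}e^{-(1-u)\nu_{t}/2}\Bigr),
\]
where $C$ depends only on $u$ and $q$.
\end{lemma}
\begin{IEEEproof}
Raising $J_{t}$ passes $y_{t}$ through the same channel under $P_{0}$ and $P_{1}$, so $\Phi$ is nondecreasing. Since $\min\{aa',bb'\}\geq\min\{a,b\}\min\{a',b'\}$, the value of $\Phi$ is at least its value for the light tests alone, multiplied by $\prod_{\text{heavy}}(1-(1-u)z_{t})$. By Harris's inequality, we may take the expectations of these factors separately. A heavy factor has expectation at least $1-(1-u)(1-q)e^{-(1-u)\nu_{t}/2}$, which gives the last term.

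From now on only light tests are present. Replace each $J_{t}$ by $\min\{J_{t},j_{0}\}$, which does not increase $\Phi$. Here $j_{0}=1$ if $u=0$, and $j_{0}$ is a large constant otherwise. Put
\[
\varphi_{s}(j)=\log f_{s}((1-q)u^{j}),\qquad\psi_{J}(s)=s\log\lambda+\sum_{t}\varphi_{s}(J_{t}),\qquad\Gamma(J)=\min_{\varepsilon\leq s\leq1-\varepsilon}\{\psi_{J}(s)+\varepsilon Ls^{2}\}.
\]
The function $\psi_{J}$ is convex and nonpositive, so $\psi_{J}((1-2\varepsilon)s+\varepsilon)\leq(1-2\varepsilon)\psi_{J}(s)$ for $0<s<1$. Together with Lemma \ref{lem:tilt} and the inequality $\min\{1,x\}\leq x^{s}$, this gives
\begin{equation}\label{eq:approx}
e^{-\OO(\sqrt{L})}\bigl(N^{-\varepsilon}e^{\Gamma(J)}\bigr)^{\frac{1}{1-2\varepsilon}}\leq\Phi(J)\leq e^{\Gamma(J)}.
\end{equation}

For $j<j_{0}$ and $s\in[\varepsilon,1-\varepsilon]$, the increment $\zeta_{s}(j)=\varphi_{s}(j+1)-\varphi_{s}(j)$ is Lipschitz in $s$ and bounded below by a positive constant. The objective defining $\Gamma$ is $2\varepsilon L$-strongly convex, so raising one or two coordinates by one moves its minimiser $s$ by $\OO(1/L)$. The change in $\Gamma$ lies between the values of the added increments at the old and new minimisers. It follows that the mixed second difference of $e^{\Gamma}$ in coordinates $t\neq t'$ is
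\[
e^{\Gamma(J)}\left[(e^{\zeta_{s}(J_{t})}-1)(e^{\zeta_{s}(J_{t'})}-1)+\OO(1/L)\right]>0.
\]
Thus we can write $e^{\Gamma}$ as its value at $J_{t}=0$, plus a sum over $j<j_0$ of $\ind\{J_{t}>j\}$ times a nondecreasing function of the other coordinates. By Harris's inequality, replacing $J_{t}$ by an independent copy does not increase $\E e^{\Gamma}$.

Do this for each $t$ in turn, obtaining a vector $J'$ with independent coordinates. By \eqref{eq:approx}, and by Lemma \ref{lem:tilt} applied with the independent pairs $(J'_{t},y_{t})$,
\[
\E e^{\Gamma(J)}\geq\E\Phi(J')\geq e^{-\OO(\sqrt{L})}\inf_{0<s<1}\lambda^{s}\prod_{t}\E f_{s}((1-q)u^{J'_{t}}).
\]
By Poisson approximation, each factor is at least $M_{s}(0;\nu_{t})-u^{j_{0}}-o(1)$, uniformly in $s$ and $t$. For large $j_{0}$, the product is therefore at least $N^{-\varepsilon/2}\prod_tM_s(0;\nu_t)$. Taking expectations in the lower bound of \eqref{eq:approx} and using Jensen's inequality completes the proof.
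\end{IEEEproof}

\begin{thm}\label{thm:converse}
Let $u,q\in[0,1)$. If some designs with $T\leq cK\log N$ admit decoders which succeed w.h.p., then $c\geq c^{*}$.
\end{thm}
\begin{IEEEproof}
For $u=q=0$ this follows from \eqref{eq:noiseless}, on taking $\nu=\log2$ and $s\uparrow1$ in \eqref{eq:sandwich}. Assume otherwise. By averaging, we may take the design to be deterministic.

W.h.p. all tests of load above $L^{2}$ are positive, so we discard them. After this, $\OO(N/L)$ items lie in more than $L^{4}/2$ tests, and w.h.p. $o(K)$ of them are defective. Reveal their states and delete them, which is harmless because the decoder can simulate their effect on the outcomes. For some value of the revealed states we obtain a tame design on $(1-o(1))N$ items, with $(1-o(1))K$ uniformly placed defectives, on which decoding succeeds w.h.p. Rename these numbers $N$ and $K$, so that $T\leq(c+o(1))KL$.

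Fix a small $\varepsilon$. Choose $\bar\nu$ so that $\nu e^{-(1-u)\nu/2}\leq\varepsilon^{2}$ for $\nu>\bar\nu$. By Markov's inequality and Lemma \ref{lem:count}, all but $3\varepsilon N$ items have three properties: they lie in at most $(c+1)\bar\nu L/\varepsilon$ light tests, their sum over heavy tests in Lemma \ref{lem:indep} is at most $(c+1)\varepsilon L$, and $e_{i}\leq N^{\varepsilon-1}$. For each such item, Lemma \ref{lem:indep} yields an $s$ with
\begin{equation}\label{eq:peritem}
\sum_{\text{light }t\ni i}g_{s}(\nu_{t})\geq(1-\OO(\varepsilon))(1-s+s\theta)L.
\end{equation}
The implied constant depends only on $c,\theta,u,q$. Since $g_{s}$ is Lipschitz, we may take $s$ from a finite subset of $(0,1)$ which does not depend on $N$.

Form a profile as follows. Group these items into classes by their value of $s$, and put any remaining items in one exceptional class. Let $\pi_k$ be the fraction of items in class $k$. Make each nonempty test a type, with weight $1/(KL)$ and loads $\nu_{tk}=\lambda|t\cap k|$. Summing \eqref{eq:peritem} over a nonexceptional class gives \eqref{eq:local} up to a factor $1-\OO(\varepsilon)$.

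Next let $A$ be a union of classes. Then
\[
H(\beta_{A}|\beta_{A^{c}})\geq\log\tbinom{N}{K}-|A^{c}|h(\lambda)=((1-\theta)\pi(A)-o(1))KL.
\]
Let $J_{t}^{c}$ count the defectives in $t\setminus A$. Fano's inequality gives
\[
H(\beta_{A}|\beta_{A^{c}})-o(KL)\leq\sum_{t}\bigl[H(y_{t}|J_{t}^{c})-H(y_{t}|J_{t})\bigr]=\sum_{t}I(\nu_{t}(A);\nu_{t})+o(T).
\]
For the equality, note that loads are at most $2L^2$, so $(J_{t}^{c},J_{t}-J_{t}^{c})$ can be coupled to independent Poisson variables with uniform failure probability $\delta=o(1)$. Conditioning on whether the coupling fails shows that each conditional entropy changes by at most $h(\delta)+\delta\log2$. Hence \eqref{eq:global} holds up to an additive $o(1)$.

Finally, multiply all type weights by $1+\OO(\varepsilon)$. For each class, add a type with load one on that class alone. Give it weight $\OO(\varepsilon)$ for the exceptional class and a suitable weight $o(1)$ for the others. As $g_{1/2}(1)>0$ and $I(1;1)>0$, this makes the profile feasible. The number of classes is bounded, so $c^{*}\leq c+\OO(\varepsilon)$. Let $\varepsilon\to0$.
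\end{IEEEproof}

\section{Belief Propagation Reconstruction}\label{sec:bp}

Assume $q>0$ until Theorem \ref{thm:main}. In terms of odds, the decoder of \cite{SJ} starts from $m_{i\to t}^{(0)}=\lambda$ and updates all messages in parallel:
\begin{align}
z_{t\to i}^{(l)}&=(1-q)\prod_{j\in t\setminus i}\bigl(1-(1-u)m_{j\to t}^{(l)}\bigr),\label{eq:bp1}\\
w_{i\to t}^{(l+1)}&=\frac{\lambda}{1-\lambda}\prod_{b\ni i,\,b\neq t}\rho\bigl(y_{b},z_{b\to i}^{(l)}\bigr),\qquad m_{i\to t}^{(l+1)}=\frac{w_{i\to t}^{(l+1)}}{1+w_{i\to t}^{(l+1)}}.\label{eq:bp2}
\end{align}
Let $w_{i}^{(l+1)}$ be the same product with no test omitted. The estimate after $l$ iterations is $\hat\beta_{i}^{(l)}=\ind\{w_{i}^{(l)}>1\}$. We will repeatedly use
\begin{equation}\label{eq:bounded}
1\leq\rho(1,z)\leq1/q\qquad(0\leq z\leq1-q).
\end{equation}

We compare BP with an idealised process in which each class is either completely known or completely unknown. Such all-or-nothing behaviour also appears in \cite{SPEX}, and in message passing with Gaussian matrices \cite{Tak}. We analyse one ideal step probabilistically. We then show, deterministically, that a real step multiplies the distance from the ideal process by at most $\OO(L^{2})$. Since this distance starts polynomially small, neither short cycles nor instability have time to matter.

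\subsection{Designs and ideal messages}

Given a profile, split the items into classes of sizes $(1+o(1))\pi_{k}N$ and take $\lfloor n_{\tau}KL\rfloor$ tests of type $\tau$. Put $\delta_{\tau k}=n_{\tau}\nu_{\tau k}/\pi_{k}$. For each pair with $\delta_{\tau k}>0$, cut the tests of type $\tau$ into $\lceil\delta_{\tau k}L\rceil$ blocks whose sizes differ by at most one. In the \emph{block design}, each item of class $k$ joins one uniformly random test in each of these blocks, all choices being independent.

The \emph{Bernoulli design} has $\lfloor cKL\rfloor$ tests and i.i.d. Bern($\alpha/K$) entries. We regard it as having one class and one type, with $n_\tau=c$ and $\nu_\tau=\alpha$. Lemmas \ref{lem:moments}--\ref{lem:finish} apply to both designs.

Write $p_{ti}=\PP(i\in t)=\OO(1/K)$, and let $\Omega$ be the set of all classes. We identify a set $U\subseteq\Omega$ with the items in it. For $t$ of type $\tau$, put
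\[
a_{t}(U)=\lambda\sum_{i\in U}p_{ti}=\nu_{\tau}(U)+o(1).
\]
W.h.p. each class $k$ contains $\lambda|k|+\OO(K^{2/3})$ defectives. We fix such a $\beta$.

The ideal messages for the unknown set $U$ are
\[
z_{t\to i}^{U}=(1-q)e^{-(1-u)a_{t}(U)}\prod_{j\in t\setminus i,\ j\notin U}u^{\beta_{j}}.
\]
Substituting them into \eqref{eq:bp2} defines $w_{i\to t}^{U}$, $m_{i\to t}^{U}$ and $w_{i}^{U}$. For the block design put
\[
\chi_{k}^{U}(s)=(1-s)(1-\theta)+\sum_{\tau}\delta_{\tau k}\log M_{s}(\nu_{\tau}(U);\nu_{\tau}).
\]
For the Bernoulli design, replace $\log M_{s}$ by $M_{s}-1$. In both cases Lemma \ref{lem:identity} gives
\begin{equation}\label{eq:slope}
\chi_{k}^{U}(1)=0,\qquad(\chi_{k}^{U})'(1)=\Delta_{k}(U)-(1-\theta),\qquad\Delta_{k}(U):=\sum_{\tau}\delta_{\tau k}D(\nu_{\tau}(U);\nu_{\tau}).
\end{equation}
Call $U$ \emph{regular} if $\Delta_{k}(U)\neq1-\theta$ for every $k$. The ideal process moves from $U$ to
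\[
\Psi(U)=\{k:\Delta_{k}(U)<1-\theta\}.
\]

\begin{lemma}\label{lem:moments}
Fix $U$ and $s\in(0,2)$. Uniformly over items $i$ of class $k$ and tests $t$,
\[
\E(w_{i}^{U})^{s-\beta_{i}}\leq\lambda^{1-\beta_{i}}N^{\chi_{k}^{U}(s)+o(1)},\qquad\E\bigl[x_{ti}(w_{i\to t}^{U})^{s-\beta_{i}}\bigr]\leq p_{ti}\lambda^{1-\beta_{i}}N^{\chi_{k}^{U}(s)+o(1)}.
\]
Let $\mathcal{F}$ be generated by the $\xi_{t}$ and the columns of the defectives. With probability $1-N^{-\omega(1)}$, all tests $t$ and nondefectives $i$ satisfy
\begin{equation}\label{eq:calib}
\E[x_{ti}w_{i\to t}^{U}\mid\mathcal{F}]=\lambda p_{ti}\bigl(1+\OO(\lambda+LK^{-1/3})\bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For every test $b$, let $R_{b}$ be the value which $\rho(y_{b},z_{b\to i}^{U})^{s-\beta_{i}}$ would take if $i$ were placed in $b$. These variables are independent of column $i$, and are $\mathcal F$-measurable if $\beta_i=0$. They are bounded, since for $u=0$ a test containing a defective is positive.

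The numbers of other defectives of $b$ inside and outside $U$ are independent. They are within $\OO(K^{-1/3})$ in total variation of Poisson variables with means $a_{b}(U)$ and $a_{b}(\Omega\setminus U)$. In the Poisson model, given the outside count, the test is negative with probability $z_{b\to i}^{U}u^{\beta_{i}}$. Since $\rho$ is the likelihood ratio of these two laws, for either value of $\beta_i$ we get
\[
\E R_{b}=M_{s}(a_{b}(U);a_{b}(\Omega))+\OO(K^{-1/3}).
\]

In the block design, a defective column affects $\OO(L)$ of the $R_{b}$, and each $\xi_{b}$ affects one. By McDiarmid's inequality, with probability $1-N^{-\omega(1)}$ the sum over every block is within $K^{2/3}$ of its mean. Blocks have size $\Theta(K)$, so the average over a block of type $\tau$ is then $M_{s}(\nu_{\tau}(U);\nu_{\tau})+o(1)$. For $s=1$ it is $1+\OO(K^{-1/3})$. The expectation of $\prod_{b\ni i}R_{b}$ over column $i$ is the product of these $\OO(L)$ averages.

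In the Bernoulli design the $R_{b}$ are independent, so Hoeffding's inequality gives the same concentration for their total. The expectation over column $i$ is now
\[
\prod_{b}\Bigl(1+\frac{\alpha}{K}(R_{b}-1)\Bigr)=\exp\Bigl(\frac{\alpha}{K}\sum_{b}(R_{b}-1)+\OO(L/K)\Bigr).
\]

In either design, inserting $x_{ti}$ and omitting test $t$ replaces one factor, which is bounded away from zero, by $p_{ti}$. When concentration fails, the products are still at most $N^{\OO(1)}$. Multiplying by $(\lambda/(1-\lambda))^{s-\beta_{i}}$ gives all three claims.
\end{IEEEproof}

For an array $m=(m_{j\to t})$ with entries in $[0,1]$, we measure its distance from the state $U$ at test $t$ by
\[
\eta_{t}(m,U)=\sum_{j\in t\setminus U}|m_{j\to t}-\beta_{j}|+\Bigl|\sum_{j\in t\cap U}m_{j\to t}-a_{t}(U)\Bigr|+\Bigl(\sum_{j\in t\cap U}m_{j\to t}^{2}\Bigr)^{1/2}.
\]
If $z_{t\to i}$ is computed from $m$ by \eqref{eq:bp1}, then
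\begin{equation}\label{eq:lip}
\bigl|\log\rho(1,z_{t\to i})-\log\rho(1,z_{t\to i}^{U})\bigr|\leq C\min\{1,\eta_{t}(m,U)\}.
\end{equation}
Indeed, $\log\rho(1,\cdot)$ is bounded and Lipschitz on $[0,1-q]$. Products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors, and $|1-x-e^{-x}|\leq x^{2}$ for $x\ge0$. If $i\in U$, the omitted message $m_{i\to t}$ is at most the last term of $\eta_t$. When $U=\emptyset$, \eqref{eq:lip} remains true with the term $j=i$ removed from $\eta_{t}$. Negative tests need no such bound, as they contribute the same factor $u$ to real and ideal odds.

\begin{lemma}\label{lem:ideal}
There is a $\gamma\in(0,\theta)$ such that w.h.p.
\[
\sum_{t}\eta_{t}(m^{(0)},\Omega)\leq KN^{-\gamma},\qquad\sum_{t}\eta_{t}(m^{U},\Psi(U))\leq KN^{-\gamma}\quad\text{for all regular }U.
\]
\end{lemma}
\begin{IEEEproof}
There are $\OO(KL)$ tests and boundedly many $U$. By Markov's inequality it suffices to bound each $\E\eta_{t}$ by a fixed negative power of $N$. For $m^{(0)}$, the sum $\lambda|t|$ has mean $a_{t}(\Omega)$ and variance $\OO(\lambda)$, and the sum of squares has mean $\OO(\lambda)$.

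For $m^{U}$ we treat each class $k$ separately, omitting sub- and superscripts on $m$, $w$ and $\chi$. Since $\sum_{j}p_{tj}\lambda^{1-\beta_{j}}=\OO(1)$, Lemma \ref{lem:moments} gives
\begin{equation}\label{eq:classsum}
\E\sum_{j\in t\cap k}w^{s-\beta_{j}}\leq N^{\chi(s)+o(1)}.
\end{equation}
If $k\notin\Psi(U)$, then \eqref{eq:slope} provides $s\in(0,1)$ with $\chi(s)<0$. As $|m-\beta_{j}|\leq\min\{1,w^{1-2\beta_{j}}\}\leq w^{s-\beta_{j}}$, the bound \eqref{eq:classsum} suffices.

If $k\in\Psi(U)$, then \eqref{eq:slope} provides $s\in(1,2)$ with $\chi(s)<0$. Defectives satisfy $m\leq w^{s-1}$, so their contribution is again controlled by \eqref{eq:classsum}. Nondefectives satisfy $m^{2}\leq w^{s}$ and $0\leq w-m\leq w^{s}$, and their terms $x_{tj}m$ are independent given $\mathcal{F}$. Hence both their sum of squares and the conditional variance of their sum have expectation at most $N^{\chi(s)+o(1)}$. By \eqref{eq:calib}, the conditional mean of their sum differs from $a_{t}(\{k\})$ by an amount whose expected absolute value is at most $N^{\chi(s)+o(1)}+\OO(\lambda+LK^{-1/3})$.
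\end{IEEEproof}

\subsection{Tracking the real messages}

Beyond degree bounds, we need only one property of the graph. Expansion has long been used to finish message passing decoding \cite{BM}, and it drives the clean-up stages of \cite{CGHL,SPEX}. We also use it to track BP while most items are still undecided.

\begin{lemma}\label{lem:expand}
W.h.p. every item lies in $\OO(L)$ tests and every test contains at most $L$ defectives. For each fixed $\gamma'\in(0,\theta)$, with $r=\lceil4/\gamma'\rceil$, w.h.p. every set $G$ of at most $KN^{-\gamma'}$ items satisfies
\begin{equation}\label{eq:expand}
\sum_{t}(|t\cap G|-1)_{+}\leq r|G|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first sentence follows from Chernoff bounds. Expose the columns of $G$ in turn, stopping if the degree bound fails. The left side of \eqref{eq:expand} is $\sum_{j\in G}Y_{j}$, where $Y_{j}$ counts the tests of $j$ met by earlier columns. There are $\OO(L|G|)$ such tests to choose from, so for $x=N^{\gamma'/2}$ the conditional expectation of $x^{Y_{j}}$ is at most $\exp(\OO(xL|G|/K))\leq2$. Thus the probability that the degree bound holds and \eqref{eq:expand} fails is at most $(2/N^{2})^{|G|}$. Sum over all nonempty $G$.
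\end{IEEEproof}

Define the total error
\[
\Err(m,U)=\frac{1}{K}\sum_{t:y_{t}=1}\min\{1,\eta_{t}(m,U)\}.
\]
We say that $w$ is within a factor $Q$ of $w'$ if $w'/Q\leq w\leq Qw'$. This allows both to vanish.

\begin{lemma}\label{lem:track}
Take $\gamma$ from Lemma \ref{lem:ideal}. W.h.p. the following holds for every regular $U$ and \emph{every} array $m$ with $\Err(m,U)\leq N^{-\gamma/2}$. If $m',w'$ result from one BP iteration applied to $m$, then:

(i) for all but $KN^{-\gamma/3}$ items $j$, the odds $w'_{j}$ are within a factor $C$ of $w_{j}^{U}$;

(ii) $\Err(m',\Psi(U))\leq CL^{2}\bigl(\Err(m,U)+N^{-\gamma}\bigr)$.
\end{lemma}
\begin{IEEEproof}
Assume the conclusions of Lemma \ref{lem:ideal} and of Lemma \ref{lem:expand} with $\gamma'=\gamma/3$. The rest of the argument is deterministic. Write
\[
\Err=\Err(m,U),\qquad\bar\eta_{t}=y_{t}\min\{1,\eta_{t}(m,U)\},\qquad\epsilon_{j}=\sum_{t\ni j}\bar\eta_{t}.
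\]
By \eqref{eq:lip}, $w'_{j}$ and $w'_{j\to t}$ are within a factor $e^{C\epsilon_{j}}$ of their ideal values.

Call $t$ bad if $\bar\eta_{t}>1/L$. The number $n$ of bad tests is at most $LK\Err\leq KN^{-\gamma/3}$. Call an item spoilt if it lies in at least $r+2$ bad tests. There are at most $n$ spoilt items. This is clear if $n=0$, and otherwise any $n$ of them would make the left side of \eqref{eq:expand} at least $(r+1)n$. Every other item has $\epsilon_{j}=\OO(1)$, which proves (i).

For unspoilt $j$ it follows that $|m'_{j\to t}-m_{j\to t}^{U}|\leq C\epsilon_{j}m_{j\to t}^{U}$. By \eqref{eq:bounded}, $m_{j\to t}^{U}\leq m_{j\to b}^{U}/q$ whenever $t$ and $b$ are positive tests containing $j$. Expanding $\epsilon_{j}$ and changing the order of summation, we obtain
\begin{align*}
\sum_{t:y_{t}=1}\ \sum_{\text{unspoilt }j\in t}|m'_{j\to t}-m_{j\to t}^{U}|&\leq CL\sum_{b}\bar\eta_{b}\sum_{j\in b}m_{j\to b}^{U}\\
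&\leq CL\sum_{b}\bar\eta_{b}\bigl(L+a_{b}(\Omega)+\eta_{b}(m^{U},\Psi(U))\bigr)\\
&\leq CL^{2}K(\Err+N^{-\gamma}).
\end{align*}
The function $\eta_{t}$ changes by at most twice the $\ell_{1}$ change in its array. Tests containing a spoilt item number $\OO(Ln)=\OO(L^{2}K\Err)$, and each contributes at most one to $K\Err(m',\Psi(U))$. Together with Lemma \ref{lem:ideal}, this proves (ii).
\end{IEEEproof}

Once the ideal process reaches $\emptyset$, the same update rule removes the remaining errors.

\begin{lemma}\label{lem:finish}
Suppose that every class $k$ has an $s_k\in(0,1)$ with $\chi_{k}^{\emptyset}(s_k)<-\theta$. There is a $\kappa>0$ with the following property. Let $B_{l}$ be the set of items for which $w_{i}^{(l)}$ is not within a factor $N^{\kappa}$ of $w_{i}^{\emptyset}$. For each fixed $\gamma'\in(0,\theta)$, w.h.p. for all $l\geq1$:

(i) $\hat\beta_{i}^{(l)}=\beta_{i}$ for every $i\notin B_{l}$;

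(ii) if $|B_{l}|\leq KN^{-\gamma'}$, then $|B_{l+1}|\leq C|B_{l}|/L$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:moments}, $\sum_k\sum_{i\in k}(w_{i}^{\emptyset})^{s_k-\beta_{i}}$ has mean at most $N^{-3\kappa}$ for some $\kappa>0$. So it is at most $N^{-2\kappa}$ w.h.p. Each term is then less than one, whence
\[
\sum_{i}(w_{i}^{\emptyset})^{1-2\beta_{i}}\leq N^{-2\kappa}\qquad\text{and}\qquad\sum_{i\notin B_{l}}(w_{i}^{(l)})^{1-2\beta_{i}}\leq N^{-\kappa}.
\]
This proves (i). By \eqref{eq:bounded}, it also shows that items outside $B_{l}$ contribute at most $N^{-\kappa}/q$ to $\eta_{t}(m^{(l)},\emptyset)$ for any positive $t$. By \eqref{eq:lip}, each $i\in B_{l+1}$ must therefore lie in at least $L/C$ tests which meet $B_{l}\setminus\{i\}$. In particular, $B_{l}=\emptyset$ implies $B_{l+1}=\emptyset$.

Otherwise choose $B'\subseteq B_{l+1}$ of size $\min\{|B_{l}|,|B_{l+1}|\}$, and put $G=B_{l}\cup B'$. Count incidences between $G$ and the tests containing at least two of its members. Lemma \ref{lem:expand}, applied with $\gamma'/2$, gives
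\[
|B'|L/C\leq2\sum_{t}(|t\cap G|-1)_{+}\leq4r|B_{l}|.
\]
For large $N$ this forces $|B'|<|B_{l}|$, so $B'=B_{l+1}$ and (ii) follows.
\end{IEEEproof}

\subsection{The optimal number of tests}

It remains to find a profile on which the ideal process reaches $\emptyset$. We use spatial coupling \cite{KRU}, which was brought to group testing in \cite{CGHL}. The summation below is a version of the potential argument of \cite{YJNP}.

\begin{lemma}\label{lem:couple}
For every $c>c^{*}$ there is a profile of cost less than $c$ such that every $U$ is regular, \eqref{eq:local} holds strictly for every class, and $\Psi^{l_{0}}(\Omega)=\emptyset$ for some $l_{0}$.
\end{lemma}
\begin{IEEEproof}
By scaling the type weights, choose a profile of cost less than $c$ which satisfies \eqref{eq:global} and \eqref{eq:local} strictly. Take a large integer $W$, and then a much larger integer $P$.

For $0\leq x,x'<P$, make classes $(k,x)$ of weight $\pi_{k}/P$ and types $(\tau,x')$ of weight $n_{\tau}/P$. The load of $(\tau,x')$ on $(k,x)$ is $\nu_{\tau k}/W$ if $x'-x\in\{0,\dots,W-1\}$ modulo $P$, and zero otherwise. This preserves the cost, the total loads and \eqref{eq:local}.

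For each class $(k,x)$ with $x<W$, add a type with load one on that class alone and weight $\pi_{k}/(PD(1;1))$. These \emph{seed} classes then have $\Delta(U)\geq1$ for every $U$. The extra cost is $W/(PD(1;1))$, which is small for large $P$. Finally, multiply all type weights by a number slightly above one, chosen to make every $U$ regular.

By Lemma \ref{lem:identity}, $\Psi$ is monotone, so its iterates from $\Omega$ decrease to a fixed point $U$. This contains no seed class. Suppose that it is nonempty. Let $A$ be the set of $k$ such that $(k,x)\in U$ for some $x$, and let $x_{k}\geq W$ be the least such $x$. For integers $x'$ put
\[
b_{\tau}(x')=\sum_{k\in A}\nu_{\tau k}\min\{1,(x'-x_{k}+1)_{+}/W\}.
\]
For $W\leq x'\leq P+W-2$, the load of type $(\tau,x'\bmod P)$ on $U$ is at most $b_{\tau}(x')$, because any positions which wrap around are seeds. The sequence $b_{\tau}$ rises from $0$ to $\nu_{\tau}(A)$ in steps of at most $\nu_{\tau}/W$. Since $D$ is nonincreasing and integrates to $I$,
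\begin{align*}
\sum_{k\in A}\pi_{k}\Delta_{(k,x_{k})}(U)&\geq\sum_{\tau}n_{\tau}\sum_{k\in A}\frac{\nu_{\tau k}}{W}\sum_{x'=x_{k}}^{x_{k}+W-1}D(b_{\tau}(x');\nu_{\tau})\\
&=\sum_{\tau}n_{\tau}\sum_{x'}\bigl(b_{\tau}(x')-b_{\tau}(x'-1)\bigr)D(b_{\tau}(x');\nu_{\tau})\\
&\geq\sum_{\tau}n_{\tau}\Bigl(I(\nu_{\tau}(A);\nu_{\tau})-\frac{\nu_{\tau}D(0;\nu_{\tau})}{W}\Bigr).
\end{align*}
For large $W$, strictness in \eqref{eq:global} makes this exceed $(1-\theta)\pi(A)$, whatever the nonempty set $A$. But each $(k,x_{k})$ lies in $\Psi(U)$, so the left side is less than $(1-\theta)\pi(A)$. Hence $U=\emptyset$.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Let $\theta\in(0,1)$, $u,q\in[0,1)$ and $c>c^{*}(\theta,u,q)$. There is a block design with $T\leq cK\log N$ for which the following holds.

(i) If $q>0$, then w.h.p. the decoder \eqref{eq:bp1}--\eqref{eq:bp2} satisfies
\[
\hat\beta^{(l)}=\beta\qquad\text{for all }l\geq\frac{\log N}{\log\log N}.
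\]

(ii) If $q=0$, the same holds when the decoder first changes each negative outcome to positive, independently with a small fixed probability $q'>0$, and then runs BP with parameters $(u,q')$.

Each iteration takes $\OO(N\log N)$ arithmetic operations. For $c<c^{*}$, no design and decoder succeed w.h.p.
\end{thm}
\begin{IEEEproof}
For (i), use the profile of Lemma \ref{lem:couple}. Lemmas \ref{lem:ideal} and \ref{lem:track}(ii) give, by induction,
\begin{equation}\label{eq:growth}
\Err(m^{(l)},\Psi^{l}(\Omega))\leq(2CL^{2})^{l}N^{-\gamma},
\end{equation}
as long as the right side is at most $N^{-\gamma/2}$. This includes the constant $l=l_{0}$. Lemma \ref{lem:track}(i) then gives $|B_{l_{0}+1}|\leq KN^{-\gamma/3}$.

For a block design, strict inequality in \eqref{eq:local} is exactly the condition $\chi_{k}^{\emptyset}(s)<-\theta$. So Lemma \ref{lem:finish} applies, and $B_{l}$ is empty for all $l>l_{0}+1+\log K/\log(L/C)$. This bound is $(\theta+o(1))L/\log L$, which proves (i).

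For (ii), the altered outcomes follow Definition \ref{def:model} with $q'$ in place of $q$. The functions $I$ and $g_{s}$, $0<s<1$, are continuous at $q=0$. Thus a strictly feasible profile of cost less than $c$ remains feasible for small $q'$, and (i) applies.

The graph has $\OO(NL)$ edges, and all the products with one factor omitted can be computed from prefix and suffix products. The last assertion is Theorem \ref{thm:converse}.
\end{IEEEproof}

\subsection{The Bernoulli design}

We return to the design of Theorem \ref{thm:sj}. Put $z_{*}=(1-q)e^{-(1-u)\alpha}$ and
\[
c_{1}=\frac{1-\theta}{\alpha\,d(uz_{*}\|z_{*})},\qquad c_{2}=\inf_{0<s<1}\frac{1-s+s\theta}{\alpha(1-M_{s}(0;\alpha))}.
\]
On this design the first BP iteration is essentially separate decoding of items, and $c_{1}$ is the constant associated with that method \cite{SC}.

\begin{thm}\label{thm:bern}
Let $q>0$, and take $T=\lfloor cK\log N\rfloor$ tests with i.i.d. Bern($\alpha/K$) entries.

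(i) If $c>\max\{c_{1},c_{2}\}$, then w.h.p. $\hat\beta^{(l)}=\beta$ for all $l\geq2$.

(ii) If $c<c_{1}$, there is a $\kappa'>0$ such that w.h.p. each of the first $\kappa'\log N/\log\log N$ estimates contains only $o(K)$ of the defectives.

(iii) If $c<c_{2}$, every decoder fails w.h.p.
\end{thm}
\begin{IEEEproof}
(i) Since $c>c_{2}$, Lemma \ref{lem:finish} applies, and it suffices to show that $B_{2}=\emptyset$. By Chernoff bounds, w.h.p. every test has $\lambda|t|=\alpha+\OO(\lambda^{1/3})$. Hence $w_{j}^{(1)}=(1+o(1))w_{j}^{\Omega}$ for all $j$.

If $u>0$, put $\tilde w_{j}=w_{j}^{\Omega}$. If $u=0$, define $\tilde w_{j}$ by replacing the factor $0$ of each negative test in $w_j^\Omega$ by a small constant $u_{0}>0$. This does not affect defectives, and for nondefectives it raises the exponent in the proof of Lemma \ref{lem:moments} by at most $c\alpha u_{0}^{s}$. Let $v_{j}=\min\{1,\tilde w_{j}^{1-2\beta_{j}}\}$. Then $|m_{j\to t}^{(1)}-\beta_{j}|\leq Cv_{j}$ for positive $t$. As $c>c_{1}$, there is an $s\in(0,1)$ with $\chi^{\Omega}(s)<0$. So w.h.p. $\sum_{j}v_{j}\leq KN^{-\gamma'}$ for some $\gamma'>0$.

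For $j\neq i$, let $v_{j}^{i}$ be the value of $v_{j}$ after column $i$ is set to zero and the outcomes are recomputed with the same $\xi_{t}$. By \eqref{eq:expand}, any two items share $\OO(1)$ tests, so $v_{j}^{i}$ is within a constant factor of $v_{j}$. Consider
\[
\mathcal{T}_{i}=\Bigl\{t:\sum_{j\in t\setminus i}v_{j}^{i}>1/L\Bigr\}.
\]
W.h.p. all these sets have size at most $CL^{2}KN^{-\gamma'}\leq KN^{-\gamma'/2}$. Moreover $\mathcal{T}_{i}$ is independent of column $i$. Given that it obeys this size bound, the probability that $i$ lies in $r$ of its tests is at most $(\alpha N^{-\gamma'/2})^{r}$, which is $o(1/N)$ for a large constant $r$. Thus w.h.p. every $i$ lies in fewer than $r$ tests of $\mathcal T_i$. By \eqref{eq:lip}, every $w_{i}^{(2)}$ is then within a constant factor of $w_{i}^{\emptyset}$.

(ii) Now $\Omega$ is regular and $\Psi(\Omega)=\Omega$, so \eqref{eq:growth} holds for $l\leq\gamma L/(5\log L)$. By Lemma \ref{lem:track}(i), in each of these iterations all but $KN^{-\gamma/3}$ of the items declared defective have $w_{i}^{\Omega}\geq1/C$. Choose $s\in(1,2)$ with $\chi^{\Omega}(s)<0$. Lemma \ref{lem:moments} and Markov's inequality show that w.h.p. only $o(K)$ defectives have this property.

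(iii) By \eqref{eq:count}, it suffices to prove that $F\to\infty$ in probability for each fixed $\beta$. For a defective $i$, let $Q=\prod_{t\ni i}\rho(y_{t},z_{t\to i}^{\emptyset})$. Changing to the law in which $i$ is made nondefective, we get $\E F=N\E_{0}\min\{1,\lambda Q\}$.

The tests are independent. Under each tilt, a test contributes a nonzero term to $\log Q$ with probability $\OO(1/K)$. Hence Lemma \ref{lem:tilt} applies with $\sigma^{2}=\OO(L)$. Uniformly in $s\in(0,1)$, we have $\E_{0}Q^{s}=N^{-c\alpha(1-M_{s}(0;\alpha))+o(1)}$. Therefore
\[
\frac{\log\E F}{L}\geq\inf_{0<s<1}\bigl\{1-s+s\theta-c\alpha(1-M_{s}(0;\alpha))\bigr\}-o(1)\geq\Bigl(1-\frac{c}{c_{2}}\Bigr)\theta-o(1).
\]
Resampling a row together with its $\xi_t$ changes only the $F_{i}$ of defectives in the old or new row. Outside an event of probability $N^{-\omega(1)}$, each such row has at most $L$ defectives and each item lies in at most $L^{2}$ tests. As in Lemma \ref{lem:count}, Efron--Stein gives $\mathrm{Var}\,F\leq\OO(L^{3})\E F+o(1)$, and the claim follows.
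\end{IEEEproof}

Thus $\max\{c_{1},c_{2}\}$ is the exact threshold of BP on this design for any fixed number $l\geq2$ of iterations. Whenever $c_{2}\geq c_{1}$, and in particular for $\theta$ near one, no decoder has a better threshold on the same design.

For illustration, take the parameters simulated in \cite{SJ}: $N=5000$, $K=50$, $u=0.05$, $q=0.01$ and $\alpha=1$. Our asymptotic expressions give $c_{1}KL\approx580$ and $c_{2}KL\approx1100$. That paper reports few errors at $T\approx900$ and reliable recovery at $T\approx1600$, against its theoretical estimate of about $400$.

\section{Conclusions}

For group testing with false positives and dilution, belief propagation attains the optimal nonadaptive number of tests to first order, at every sparsity exponent. On the Bernoulli design with false positives, two iterations have the same threshold as any larger fixed number. The main tool is Lemma \ref{lem:track}, which controls BP on a graph with many short cycles by comparing it with an explicit ideal process.

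The results have some limits. The decoder must know $K$, $u$ and $q$. For $q=0$ we add noise to keep the messages bounded, and we have not shown whether this step is needed. The constant $c^{*}$ is given by a variational formula, which we have reduced to the simpler expressions in \eqref{eq:sandwich} only for $\theta$ near zero or one. Finally, Theorem \ref{thm:bern}(ii) does not describe BP beyond $\kappa'\log N/\log\log N$ iterations, when the oscillations observed in \cite{CHLP} may set in.

\end{document}
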